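# A short proof of sure screening by conditional distance correlation under Lipschitz and nondegeneracy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang (2018) stated exponential error bounds for feature screening by conditional distance correlation (CDC-SIS), with bandwidth $h=O(n^{-\gamma})$ and signal size $n^{-\kappa}$. We give a short, self-contained proof of these bounds on their whole range $0\le\kappa<\gamma<1/2$. The printed hypotheses are not sufficient, so we add three: the conditional distance moments are Lipschitz in the conditioning variable, the conditional distance variances are bounded away from zero, and $1/h=O(n^{1-\gamma})$. Counterexamples show that the theorem is false if any one of the three is deleted. The proof needs no truncation and rests on one concentration lemma, derived from Hölder's inequality. For $h\asymp n^{-\gamma}$ it also improves the exponent from $n^{\gamma-\kappa}$ to $n^{1-\gamma-\kappa}$.

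**Keywords** Conditional distance correlation · Feature screening · Sure screening property · Generalized Hölder inequality

## 1 Introduction

When predictors far outnumber observations, it is common to rank them by a marginal utility and discard those of low rank. Such a procedure has the sure screening property if it keeps every active predictor with probability tending to one. Fan and Lv (2008) established this for the Pearson correlation in linear models. Li et al. (2012) removed the model assumption by using the distance correlation of Székely et al. (2007). Their proof splits the sample distance covariance into three sums, truncates each, and applies inequalities for U-statistics.

Sometimes a variable $W$ is known to matter, and the other predictors should be screened conditionally on it. Liu et al. (2014) used the conditional Pearson correlation for this purpose. Liu and Wang (2018) used the conditional distance correlation (CDC) of Wang et al. (2015), estimated by kernel smoothing and averaged over the observed values of $W$. Closely related procedures are studied by Wen et al. (2018) and Lu and Lin (2020). Derumigny (2019) gives pointwise exponential bounds for general conditional U-statistics when the density of $W$ is bounded below.

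Liu and Wang deduce their Theorem 1 from a bound at each fixed value of $W$, whose proof is left to a supplement. Two difficulties arise. First, the theorem is false as printed. It needs a smoothness condition, a nondegeneracy condition and a lower bound on the bandwidth. Second, even with these conditions, the pointwise bound can fail when $\gamma+2\kappa>1$, so that route does not cover the stated range.

We prove the theorem, with these three additions, on the whole range. Given the observations of $W$, the numerator and the two variances in the sample CDC form one weighted sum of functions of four independent observations. We linearize the ratio once, and a single lemma controls both the linear term and the remainder. There is no truncation, no separate analysis of the component sums, and no lower bound on the density of $W$. Our comparison is with the published appendix of Liu and Wang. We have not had access to their supplement, or to the proofs of Wen et al. (2018) and Lu and Lin (2020).

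The tools are not new. The lemma comes from the generalized Hölder inequality of Finner (1992), whose use for weighted sums and U-statistics is developed by Wang et al. (2014) and Pelekis et al. (2015). The covering argument for the kernel weights is classical (Devroye and Wagner 1980), as is linearizing an average of kernel estimates (Newey 1994). Our contribution is their combination for CDC-SIS, together with the counterexamples.

Section 2 describes the procedure and states the theorem. Section 3 contains the counterexamples. The conditions and the complete proof are in the Appendix.

## 2 Independence screening using CDC

### 2.1 The methodology

Let $(\mathbf X_k,Y_k,W_k)$, $1\le k\le n$, be independent copies of $(\mathbf X,Y,W)$, where $\mathbf X=(X_1,\dots,X_p)$ and $Y,W$ are real. Let $\mathcal M_*$ be the set of $j$ for which the conditional law of $Y$ given $(\mathbf X,W)$ depends on $X_j$, and let $s_n=|\mathcal M_*|$.

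For four points $z_r=(x_r,y_r)\in\mathbb R^2$, put
$$
g(x,y)=|x_1-x_2|\,\bigl(|y_1-y_2|+|y_3-y_4|-2|y_1-y_3|\bigr),
$$
$$
G(z_1,\dots,z_4)=\bigl(g(x,y),\,g(x,x),\,g(y,y)\bigr).
$$
Suppose the four points are independent draws from one law with finite second moments. Then $EG=(u_1,u_2,u_3)$ consists of the squared distance covariance and the two squared distance variances of that law, and
$$
0\le u_1\le\sqrt{u_2u_3}\tag{1}
$$
(Székely et al. 2007). This is the only fact about distance covariance that the proof uses.

Let $\Theta_j(w_1,\dots,w_4)$ be the mean of $G$ when the $z_r$ are independent and $z_r$ has the law of $(X_j,Y)$ given $W=w_r$. Thus
$$
\theta_j(w):=\Theta_j(w,w,w,w)=\bigl(D^2(X_j,Y|w),\,D^2(X_j|w),\,D^2(Y|w)\bigr)
$$
collects the conditional distance covariance and variances. With $\varphi(u)=u_1/\sqrt{u_2u_3}$, the CDC and the marginal utility are
$$
\rho_j^2(w)=\varphi(\theta_j(w)),\qquad \rho_{j0}^*=E\rho_j^2(W).
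$$

Given a kernel $K$ and a bandwidth $h$, write $Z_{jk}=(X_{jk},Y_k)$ and define
$$
q_k(w)=\frac{K((w-W_k)/h)}{\sum_lK((w-W_l)/h)},\qquad
\hat\theta_j(w)=\sum_{\alpha\in\{1,\dots,n\}^4}\ \prod_{r=1}^4q_{\alpha_r}(w)\;G(Z_{j\alpha_1},\dots,Z_{j\alpha_4}).
$$
Expanding $g$ shows that the coordinates of $\hat\theta_j(w)$ are exactly the estimators $\hat S_1+\hat S_2-2\hat S_3$ of Liu and Wang. Their procedure is
$$
\hat\rho_j^2(w)=\varphi(\hat\theta_j(w)),\qquad
\hat\rho_j^*=\frac1n\sum_{i=1}^n\hat\rho_j^2(W_i),\qquad
\hat{\mathcal M}=\{j:\hat\rho_j^*>cn^{-\kappa}\}.
$$
We set $\hat\rho_j^2(w)=0$ if a denominator vanishes. Applying (1) to the conditional law, and to the law with mass $q_k(w)$ at $Z_{jk}$, shows that $\rho_j^2(w)$ and $\hat\rho_j^2(w)$ lie in $[0,1]$.

### 2.2 Sure screening property

Conditions (C1)–(C4) in the Appendix are those of Liu and Wang. Condition (C5) is a Lipschitz bound on $\Theta_j$, and (C6) bounds the conditional distance variances away from zero.

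**Theorem 1** *Assume (C1)–(C6), and let $0\le\kappa<\gamma<1/2$. Suppose that $h=O(n^{-\gamma})$ and $1/h=O(n^{1-\gamma})$. Then, for some constant $\xi>0$,*
$$
P\Bigl(\max_{1\le j\le p}|\hat\rho_j^*-\rho_{j0}^*|\ge cn^{-\kappa}\Bigr)\le O\bigl(np\exp(-n^{\gamma-\kappa}/\xi)\bigr),
$$
$$
P(\mathcal M_*\subset\hat{\mathcal M})\ge1-O\bigl(ns_n\exp(-n^{\gamma-\kappa}/\xi)\bigr).
$$
*If $h\asymp n^{-\gamma}$, both bounds hold with $n^{1-\gamma-\kappa}$ in place of $n^{\gamma-\kappa}$. In that case they hold as displayed for every $\xi>0$.*

The next statement is an immediate consequence.

**Corollary 1** *Under the assumptions of Theorem 1, if $\log p=o(n^{\gamma-\kappa})$, then*
$$
P\Bigl(\max_{1\le j\le p}|\hat\rho_j^*-\rho_{j0}^*|\ge cn^{-\kappa}\Bigr)\to0,\qquad P(\mathcal M_*\subset\hat{\mathcal M})\to1.
$$
*If $h\asymp n^{-\gamma}$, it suffices that $\log p=o(n^{1-\gamma-\kappa})$.*

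*Remark 1* The lower bound on $h$ is automatic if "$h=O(n^{-\gamma})$" is read as "$h$ has exact order $n^{-\gamma}$". Conditions (C5) and (C6) are the analogues of the conditions on conditional means and variances in Liu et al. (2014).

## 3 Counterexamples

Examples 1–3 show that none of the three added hypotheses can be deleted. Example 4 concerns the pointwise bound. The proof of Theorem 1 does not depend on this section.

Throughout, $W$ is uniform on $[0,1]$, and a *sign* is a variable uniform on $\{-1,1\}$. On $\{-1,1\}$ we have $|x-x'|=1-xx'$. Substituting this into $g$ shows that, for $\pm1$-valued variables, the squared distance covariance is the squared ordinary covariance.

*Example 1 (without (C5))* Let $Y$ be a sign independent of $W$. Given $(W,Y)$, let $X_1,X_2,\dots$ be independent and $\pm1$-valued, with
$$
E(X_j\mid W,Y)=Y\cos(2\pi m_jW)
$$
for positive integers $m_j$ chosen below. Take $p=n-1$, $h=n^{-\gamma}$, $\kappa=0$ and $c=1/4$. Every predictor is active, all conditional distance variances equal $1$, and $\rho_{j0}^*=\int_0^1\cos^2(2\pi m_jw)\,dw=1/2$. Hence (C1)–(C4) and (C6) hold.

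Let $j=n-1$ and $B_n=\{\hat\rho_j^*\le1/4\}$. Let $Q$ be the law of $(W_i,X_{ji},Y_i)_{i\le n}$ under which all coordinates are independent, with the same marginals. Under $Q$ the utility is $0$ and (C5) holds, so $Q(B_n)\to1$ by (2) in the Appendix. The true law has density
$$
\prod_{i=1}^n\bigl(1+X_{ji}Y_i\cos(2\pi m_jW_i)\bigr)
$$
with respect to $Q$. Expanding the product and applying the Riemann–Lebesgue lemma gives $P(B_n)\to Q(B_n)$ as $m_j\to\infty$ with $n$ fixed.

Choose $m_{n-1}\ge n$ so that $P(B_n)\ge Q(B_n)-1/n$. Then, with probability tending to one, $|\hat\rho_{n-1}^*-\rho_{n-1,0}^*|\ge c$ and $n-1\notin\hat{\mathcal M}$. Both conclusions of the theorem fail. Hiding dependence at a fine scale of $W$ is also the idea behind the hardness theorem of Shah and Peters (2020).

*Example 2 (without (C6))* In Example 1, replace $X_j$ by $X_j/m_j$. The utilities and their estimates do not change, so both conclusions still fail. Now
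$$
\Theta_j(w_1,\dots,w_4)=\bigl(m_j^{-1}\cos(2\pi m_jw_1)\cos(2\pi m_jw_2),\ m_j^{-2},\ 1\bigr),
$$
so (C1)–(C5) hold, with $L=4\pi$.

*Example 3 (without a lower bound on $h$)* Let $p=1$, let $X_1=Y$ be a sign independent of $W$, and take $\kappa=0$, $c=1/4$ and $h=n^{-3}$. Then (C1)–(C6) hold, $h=O(n^{-\gamma})$, and $\rho_{10}^*=1$. With probability tending to one, the kernel window at each $W_i$ contains no other observation. Every local estimate then has a zero denominator, so $\hat\rho_1^*=0$.

*Example 4 (the pointwise bound)* Let $X_1,Y$ be signs with correlation $1/2$, jointly independent of $W$. Take $K$ uniform on $[-1,1]$, $h=n^{-\gamma}$ and $c=1/8$, so that all assumptions of Theorem 1 hold. Here $\hat\rho_1^2(1/2)$ is the squared sample correlation of $N\sim\mathrm{Bin}(n,2h)$ independent pairs. By the delta method, $\sqrt N(\hat\rho_1^2(1/2)-1/4)$ is asymptotically normal with mean $0$ and variance $3/4$.

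If $\gamma+2\kappa>1$, for instance $\gamma=0.45$ and $\kappa=0.4$, then $\sqrt Nn^{-\kappa}\to0$ in probability. Therefore
$$
P\bigl(|\hat\rho_1^2(1/2)-\rho_1^2(1/2)|\ge cn^{-\kappa}\bigr)\to1,
$$
whereas inequality (7) of Liu and Wang would make this probability tend to zero. In this range a proof has to use the averaging over $i$.

## Appendix

The regularity conditions are as follows. The density, the kernel and all constants are independent of $n$, $p$ and $j$, and $\|\cdot\|$ is the Euclidean norm.

(C1) $W$ has bounded support $[a,b]$ and a density $f$ that is twice continuously differentiable on $[a,b]$. (We use only that $f$ is Lipschitz there.)

(C2) $K$ is a symmetric density, is bounded by $\bar K$, and vanishes outside some interval $[-R,R]$.

(C3) For some $s>0$, $E(e^{sX_j^2}\mid W=w)$ and $E(e^{sY^2}\mid W=w)$ are bounded uniformly in $j$ and $w$.

(C4) $\min_{j\in\mathcal M_*}\rho_{j0}^*\ge2cn^{-\kappa}$, where $c>0$.

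(C5) $\|\Theta_j(w_1,\dots,w_4)-\theta_j(w)\|\le L\max_r|w_r-w|$ for all $j$ and all $w,w_1,\dots,w_4\in[a,b]$.

(C6) For some $v>0$, $D^2(X_j|w)\ge v$ and $D^2(Y|w)\ge v$ for all $j$ and $w$.

**Lemma 1** *Let $Z_1,\dots,Z_n$ be independent. Let $(\eta_\alpha)$ be a finite family in which $\eta_\alpha$ is a function of $(Z_k)_{k\in S_\alpha}$ and $Ee^{|\eta_\alpha|/B}\le2$. Let $\omega_\alpha\ge0$ satisfy*
$$
\sum_\alpha\omega_\alpha\le1,\qquad \sum_{\alpha:\,k\in S_\alpha}\omega_\alpha\le\delta\quad\text{for every }k.
$$
*Then $T=\sum_\alpha\omega_\alpha(\eta_\alpha-E\eta_\alpha)$ satisfies $P(|T|>2Bt)\le2e^{-t^2/\delta}$ for $0<t\le1$.*

*Proof* Take $B=1$ and put $F_\alpha=e^{t(\eta_\alpha-E\eta_\alpha)}$. The exponential series gives $e^{tx}\le1+tx+t^2(e^{|x|}-1)$, so $EF_\alpha\le e^{t^2}$. Hence
$$
Ee^{tT/\delta}=E\prod_\alpha F_\alpha^{\omega_\alpha/\delta}\le\prod_\alpha(EF_\alpha)^{\omega_\alpha/\delta}\le e^{t^2/\delta}.
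$$
The first inequality is Finner's. To prove it, integrate over $Z_1$. The exponents of the factors involving $Z_1$ sum to at most $1$, so Hölder's inequality bounds the result by the same product with each $F_\alpha$ replaced by its mean over $Z_1$. Repeat for $Z_2,\dots,Z_n$.

Markov's inequality now gives $P(T>2t)\le e^{-t^2/\delta}$. The same argument applies to $-T$. □

*Proof of Theorem 1* Below, $C$ denotes constants that depend only on the quantities in the conditions and may change between occurrences. Without using (C4), we show that for $h\le(b-a)/(2R)$, $h\le\varepsilon\le1$ and every $j$,
$$
P\bigl(|\hat\rho_j^*-\rho_{j0}^*|>C\varepsilon\bigr)\le Cn\exp(-nh\varepsilon/C).\tag{2}
$$

This implies the theorem. With $C$ as in (2), take $\varepsilon=\min\{1,c/(2C)\}n^{-\kappa}$, which exceeds $h$ for large $n$ because $\kappa<\gamma$. Then $nh\varepsilon$ is at least a constant times $n^{\gamma-\kappa}$, and has order $n^{1-\gamma-\kappa}$ if $h\asymp n^{-\gamma}$. Summing (2) over $j\le p$ gives the first bound. By (C4), an active $j$ is missed only if $|\hat\rho_j^*-\rho_{j0}^*|\ge cn^{-\kappa}$, so summing over $j\in\mathcal M_*$ gives the second.

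To prove (2), fix $j$ and drop it from the notation. Put $\tau=nh\varepsilon$, so that $nh^2\le\tau\le n\varepsilon^2$. We may assume $\tau\ge1$, since otherwise (2) is trivial.

**Step 1. The weights.** Let
$$
A_i=\frac1{\bar K}\sum_kK\Bigl(\frac{W_i-W_k}h\Bigr),\qquad N_i=\#\{k:|W_k-W_i|\le Rh\},\qquad I=\{i:A_i\ge\tau\}.
$$
For $i\in I$ write $q_{ik}=q_k(W_i)$, so that $q_{ik}\le1/A_i$. We claim that, with probability at least $1-ne^{-\tau}$,
$$
n-|I|+\sum_{i\in I}\frac\tau{A_i}\le Cn\varepsilon,\qquad \max_k\sum_{i\in I}q_{ik}\le C.\tag{3}
$$

Fix $w\in[a,b]$, and put $U=1\{|W-w|\le Rh\}$ and $V=K((w-W)/h)/\bar K$. At least one half of the window $[w-Rh,w+Rh]$ lies in $[a,b]$. Since $K$ is symmetric and $f$ is Lipschitz,
$$
EU\le2Rh\,(f(w)+Ch),\qquad EV\ge h\,(f(w)-Ch)/(2\bar K).
$$
Take $\lambda=1/(16R\bar K)$, which is less than $1$ because $2R\bar K\ge1$. The terms in $f(w)$ then cancel in
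$$
Ee^{\lambda U-V}\le1+2\lambda EU-\tfrac12EV\le1+Ch^2.
$$
Conditioning on $W_i$ gives $Ee^{\lambda N_i-A_i}\le e(1+Ch^2)^{n-1}\le e^{C\tau}$. By Markov's inequality, with probability at least $1-ne^{-\tau}$ we have $N_i\le C(A_i+\tau)$ for all $i$.

If an interval of length $Rh$ contains $m$ observations, each of them has $N_i\ge m$. On the event just obtained, the sum of $1/(A_i+\tau)$ over those observations is therefore at most $C$. We can cover $[a,b]$ by $C/h$ such intervals, and the window at $W_k$ by two. Hence
$$
\sum_i\frac\tau{A_i+\tau}\le\frac{C\tau}h=Cn\varepsilon,\qquad\sum_{i:\,|W_i-W_k|\le Rh}\frac1{A_i+\tau}\le C.
$$
Since $A_i+\tau\le2A_i$ on $I$ and $A_i+\tau\le2\tau$ off $I$, this proves (3).

**Step 2. Linearization.** Fix $W_1,\dots,W_n$ satisfying (3), and write $E'$ and $P'$ for conditional expectation and probability. The $Z_k$ are independent under $P'$. For $i\in I$,
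$$
\hat\theta(W_i)=\sum_\alpha q_{i\alpha}G_\alpha,\qquad q_{i\alpha}=\prod_{r=1}^4q_{i\alpha_r},\qquad G_\alpha=G(Z_{\alpha_1},\dots,Z_{\alpha_4}).
$$
The norm $\|G_\alpha\|$ is at most a constant times the largest squared coordinate of its four arguments. So (C3) and Jensen's inequality give $E'e^{\|G_\alpha\|/C}\le2$, whether or not the indices in $\alpha$ are distinct. For the same reason $\theta(w)$ is uniformly bounded.

If the indices in $\alpha$ are distinct and $q_{i\alpha}>0$, then $\|E'G_\alpha-\theta(W_i)\|\le LRh$ by (C5). The $\alpha$ with a repeated index have total weight at most $6\sum_kq_{ik}^2\le6/A_i$. Thus $\Delta_i=\hat\theta(W_i)-\theta(W_i)$ satisfies
$$
\|E'\Delta_i\|\le C(h+1/A_i)\le C.\tag{4}
$$

Let $\ell_i=\nabla\varphi(\theta(W_i))$, which is bounded by (C6). Then
$$
|\hat\rho^2(W_i)-\rho^2(W_i)-\ell_i^\top\Delta_i|\le C\|\Delta_i\|^2.
$$
For $\|\Delta_i\|\le v/2$ this is Taylor's theorem. For $\|\Delta_i\|>v/2$ it holds because the left side is at most $1+C\|\Delta_i\|$. Put
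$$
T_i=\Delta_i-E'\Delta_i=\sum_\alpha q_{i\alpha}(G_\alpha-E'G_\alpha).
$$
Using (4), and bounding each term with $i\notin I$ by $1$, we obtain
$$
\Bigl|\hat\rho^*-\frac1n\sum_{i=1}^n\rho^2(W_i)\Bigr|\le\frac{n-|I|}n+\Bigl|\frac1n\sum_{i\in I}\ell_i^\top T_i\Bigr|+\frac Cn\sum_{i\in I}\Bigl(\|T_i\|^2+h+\frac1{A_i}\Bigr).\tag{5}
$$

**Step 3. Concentration.** For each $i\in I$, the $\alpha$ containing a given index $k$ have total weight at most $4q_{ik}\le4/A_i$. Apply Lemma 1 to each coordinate of $T_i$, with $\delta=4/A_i$ and $t=\sqrt{\tau/A_i}\le1$:
$$
P'\bigl(\|T_i\|^2>C\tau/A_i\bigr)\le6e^{-\tau/4}.
$$
Next apply it to the variables $\ell_i^\top G_\alpha$, indexed by the pairs $(i,\alpha)$ with $i\in I$, and with weights $q_{i\alpha}/n$. By (3), the pairs whose $\alpha$ contains $k$ have total weight at most $(4/n)\sum_{i\in I}q_{ik}\le C/n$. Taking $t=\varepsilon$ gives
$$
P'\Bigl(\Bigl|\frac1n\sum_{i\in I}\ell_i^\top T_i\Bigr|>C\varepsilon\Bigr)\le2e^{-n\varepsilon^2/C}.
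$$
Outside these events, the right side of (5) is at most $C\varepsilon$, by (3), $h\le\varepsilon$ and $\tau\ge1$.

Finally, apply Lemma 1 unconditionally to the independent variables $\rho^2(W_i)\in[0,1]$, with $\delta=1/n$ and $t=\varepsilon$:
$$
P\Bigl(\Bigl|\frac1n\sum_{i=1}^n\rho^2(W_i)-\rho_0^*\Bigr|>C\varepsilon\Bigr)\le2e^{-n\varepsilon^2}.
$$
Since $n\varepsilon^2\ge\tau$, the exceptional events in Steps 1 and 3 have total probability at most $Cne^{-\tau/C}$. This proves (2). □
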